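# A KIRSZBRAUN-TYPE THEOREM FOR QUASI-PSEUDOCONTRACTIVE MAPPINGS, WITH THE SHARP CONSTANT FOR A UNIQUE FIXED POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial algorithm of Ezeora, Abass and Izuchukwu needs a Lipschitzian quasi-pseudocontractive mapping defined on a whole Hilbert space, and the Lipschitz constant $L$ limits its step sizes. We study how much $L$ must grow when such a mapping is extended from a closed subset. If $L>1$ and the fixed point is unique, an extension exists with every constant larger than the root $\Lambda$ of

$$\sqrt{\Lambda^2-1}\,\tanh\Big(\frac12\sqrt{\frac{\Lambda+1}{\Lambda-1}}\,\arccos\frac1L\Big)=\sqrt{L^2-1}.$$

A mapping on three points of the plane shows that $\Lambda$ cannot be lowered. The ratio $\Lambda/L$ tends to $\coth(\pi/4)$ as $L\to\infty$. We also find the sharp constant for demicontractive mappings with a unique fixed point. For quasi-pseudocontractive mappings with any convex fixed point set, we prove the dimension-free upper bound $4L+5$.

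*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 54C20

*Keywords and phrases:* Quasi-pseudocontractive mapping; demicontractive mapping; Lipschitz extension; Minty condition; inertial algorithm.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $D$ is a nonempty subset of $H$, and $F(T)$ is the fixed point set of a mapping $T:D\to H$. We say that $T$ is

(i) $L$-Lipschitzian if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in D$;

(ii) demiclosed at $0$ if $x\in F(T)$ whenever $x_n\in D$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$.

**DEFINITION 1.1.** Let $k\in[0,1]$ and $\emptyset\ne K\subset F(T)$. The mapping $T$ is *$k$-demicontractive at $K$* if

$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2,\quad\forall x\in D,\ p\in K.\tag{1}$$

When $K=F(T)$, we omit the words "at $K$". The values $k=0$ and $k=1$ give the *quasi-nonexpansive* and the *quasi-pseudocontractive* mappings, respectively.

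In 2019, building on a lemma of Chang, Wang and Qin [4], Ezeora, Abass and Izuchukwu [5] studied the iteration

$$\begin{cases}u_n=\operatorname{Prox}_{\lambda_nf}(x_n+\theta_n(x_n-x_{n-1})),\\ w_n=\alpha_nu_n+(1-\alpha_n)\big((1-\xi_n)I+\xi_nT((1-\eta_n)I+\eta_nT)\big)u_n,\\ x_{n+1}=(1-\beta_n)w_n+\beta_nu,\end{cases}\tag{2}$$

and obtained the following result.

**THEOREM 1.2** ([5, Theorem 3.2]). *Let $f$ be a proper, convex and lower semi-continuous function on $H$. Let $T:H\to H$ be quasi-pseudocontractive, $L$-Lipschitzian with $L\ge1$, and demiclosed at $0$, and let $\Theta=F(T)\cap\operatorname{argmin}f\ne\emptyset$. Assume that*

*(i) $\alpha_n,\beta_n\in(0,1)$, $\{\alpha_n\}$ is bounded away from $0$ and $1$, $\beta_n\to0$ and $\sum\beta_n=\infty$;*

*(ii) $\inf\lambda_n>0$, $0\le\theta_n\le\theta<1$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$;*

*(iii) $\inf\xi_n>0$, $\xi_n<\eta_n$ and $\sup\eta_n<1/(1+\sqrt{1+L^2})$.*

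*Then $\{x_n\}$ converges strongly to $P_\Theta u$.*

The mapping in Theorem 1.2 has to be defined on all of $H$. For a self-mapping of a closed convex set $C$ this is harmless, since $TP_C$ can be used in its place. For a nonexpansive mapping, the following classical theorem gives a nonexpansive extension from any domain.

**THEOREM 1.3** (Kirszbraun [7], Valentine [11]). *Every $L$-Lipschitzian mapping $D\to H$ has an $L$-Lipschitzian extension $H\to H$.*

Theorem 1.3 is closely tied to Minty's theory of monotone operators [8], see [3, 9], and an explicit extension formula is given in [1]. Extension becomes harder when a second inequality must be preserved. Ryu, Taylor, Bergeling and Giselsson [10] showed that monotonicity and a Lipschitz constant cannot always be preserved together. Guille-Escuret et al. [6] obtained interpolation conditions for a class of gradients in which both inequalities compare a point only with a solution.

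The class in Theorem 1.2 mixes the two kinds of condition. The Lipschitz inequality compares arbitrary points, while (1) compares a point with a fixed point. We are not aware of an earlier extension theorem for this class on general domains, or of a lower bound for the loss in $L$.

In this paper, we determine that loss exactly when the fixed point is unique (Theorems 3.3 and 3.4). The lower bound comes from three points and a test curve joining two of them. For the upper bound, we deform the graph of a Kirszbraun extension by linear maps, and stop the deformation at each point as soon as (1) holds there. For larger fixed point sets, we show that there is no loss when $k<1$ and $L\ge(1+k)/(1-k)$. For $k=1$ and a convex fixed point set, we give a dimension-free bound, which is not claimed to be sharp.

## 2. Preliminaries

Put $\delta=(1-k)/2$ and $L_k=(1+k)/(1-k)$, with $L_1=\infty$. Writing $g=x-Tx$, inequality (1) becomes

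$$\langle g,x-p\rangle\ge\delta\|g\|^2.\tag{3}$$

For $a\ge0$ and $b>0$, define a quadratic form on $H\times H$ by

$$q_{a,b}(h,l)=\frac{\langle ah+l,\,bh-l\rangle}{a+b}=\frac{a+b}{4}\|h\|^2-\frac1{a+b}\Big\|l-\frac{b-a}2h\Big\|^2.\tag{4}$$

**DEFINITION 2.1.** A mapping $G:D\to H$ is *of type $(a,b)$* if $q_{a,b}(x-y,Gx-Gy)\ge0$ for all $x,y\in D$.

By (4), this means that $G-\frac{b-a}2I$ is $\frac{a+b}2$-Lipschitzian. Hence Theorem 1.3 extends $G$ to $H$ with the same type. For $L\ge1$, a mapping $T$ is $L$-Lipschitzian exactly when $I-T$ is of type $(L-1,L+1)$.

**LEMMA 2.2.** *If $a\le A$ and $b\le B$, then $q_{a,b}\le q_{A,B}$. If both inequalities are strict, there is $\kappa>0$ with $(q_{A,B}-q_{a,b})(h,l)\ge\kappa(\|h\|^2+\|l\|^2)$ for all $h,l$.*

*Proof.* Changing first $a$ and then $b$, we get

$$(q_{A,B}-q_{a,b})(h,l)=\frac{(A-a)\|bh-l\|^2}{(a+b)(A+b)}+\frac{(B-b)\|Ah+l\|^2}{(A+b)(A+B)}.$$

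Both $h$ and $l$ are linear combinations of $bh-l$ and $Ah+l$. $\square$

A set $\mathcal M\subset H\times H$ is *monotone* if $\langle u_1-v_1,u_2-v_2\rangle\ge0$ for all $(u_1,u_2),(v_1,v_2)\in\mathcal M$. The next lemma combines Minty's theorem with the continuity of the resolvent.

**LEMMA 2.3** ([8]; [2, Chapters 21 and 23]). *Let $\mathcal M$ be monotone, and suppose that $\{u_1+ru_2:(u_1,u_2)\in\mathcal M\}=H$ for some $r>0$. Then, for every $r>0$ and $z\in H$, exactly one $(u_1,u_2)\in\mathcal M$ satisfies $u_1+ru_2=z$, and it depends continuously on $(r,z)$.*

**LEMMA 2.4.** *If $R:H\to H$ satisfies $\limsup_{y\to x}\|Ry-Rx\|/\|y-x\|\le M$ at every $x$, then $R$ is $M$-Lipschitzian.*

*Proof.* The mapping $R$ is continuous. Given $x\ne y$ and $M'>M$, take the largest $t\in[0,1]$ with $\|R(x+t(y-x))-Rx\|\le M't\|y-x\|$. The hypothesis at $x+t(y-x)$ excludes $t<1$. $\square$

An extension may acquire new fixed points. They can be removed at an arbitrarily small cost.

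**LEMMA 2.5.** *Let $D$ be closed and let $K=F(T)$ be nonempty and convex. Suppose that $T$ has an $M$-Lipschitzian extension $S:H\to H$ which is $k$-demicontractive at $K$. Then, for every $M'>M$, it has an $M'$-Lipschitzian $k$-demicontractive extension $\widetilde T:H\to H$ with $F(\widetilde T)=K$. Moreover, $\widetilde T$ is demiclosed at $0$ if $T$ is.*

*Proof.* The set $K$ is closed. Write $d_D$ and $d_K$ for the distances to $D$ and $K$, and fix $\varepsilon\in(0,1)$. Let $t(x)=\varepsilon d_D(x)/d_K(x)$ outside $K$, and $t(x)=0$ on $K$. Then $0\le t\le\varepsilon$ and

$$|t(x)-t(y)|\,d_K(y)\le2\varepsilon\|x-y\|.$$

Put $\widetilde Tx=Sx+t(x)(P_Kx-Sx)$. The mapping $P_K-S$ is $(1+M)$-Lipschitzian and vanishes on $K$. Thus $\widetilde T$ has Lipschitz constant at most $M+3\varepsilon(1+M)$, which is below $M'$ for small $\varepsilon$.

For $p\in K$, the vectors $g$ satisfying (3) form a convex set containing $x-Sx$ and $x-P_Kx$. Hence $\widetilde T$ is $k$-demicontractive at $K$. Also $\langle x-\widetilde Tx,x-P_Kx\rangle\ge t(x)d_K(x)^2$, so

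$$\|x-\widetilde Tx\|\ge\varepsilon d_D(x).$$

This gives $F(\widetilde T)=K$. If $x_n\rightharpoonup x$ and $x_n-\widetilde Tx_n\to0$, it also gives $y_n\in D$ with $y_n-x_n\to0$. Then $y_n\rightharpoonup x$ and $y_n-Ty_n\to0$, which proves the last assertion. $\square$

## 3. Main results

In the first two lemmas, $a,b,A,B$ are positive numbers, and

$$s_0=\arctan\sqrt{a/b},\quad m=\sqrt{B/A},\quad c(s)=\cosh ms,\quad\rho(s)=\sqrt{AB}\,\tanh ms.$$

These functions satisfy

$$\rho'=B-\rho^2/A,\qquad Ac'=c\rho,\qquad(c\rho)'=Bc.\tag{5}$$

**LEMMA 3.1.** *Let $e_1,e_2\in H$ be orthonormal and let $n(s)=e_1\cos s+e_2\sin s$. Suppose that $G:H\to H$ is of type $(A,B)$, that $\langle Gx,x\rangle\ge0$ for all $x$, and that*

$$G(n(\pm s_0))=\pm\sqrt{ab}\;n'(\pm s_0).\tag{6}$$

*Then $\rho(s_0)\ge\sqrt{ab}$.*

*Proof.* On $[-s_0,s_0]$, consider the curves

$$x=cn,\qquad g=c\rho\,n',\qquad y=cn'-c'n,\qquad\widetilde g=c(s_0)\,G\big(x/c(s_0)\big).$$

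From (5), we have $g'=Bcn'-Ac'n$. Therefore

$$g'-\frac{B-A}2x'=\frac{A+B}2\,y,\qquad\|y\|=\|x'\|,\qquad y'=-(1+m^2)x.$$

The curve $\widetilde g$ is Lipschitzian, and $\|\widetilde g'-\frac{B-A}2x'\|\le\frac{A+B}2\|x'\|$ almost everywhere. By the Cauchy–Schwarz inequality, $\langle\widetilde g'-g',y\rangle\le0$. Since $\langle g,x\rangle=0$, we obtain

$$\frac d{ds}\langle\widetilde g-g,y\rangle\le-(1+m^2)\langle\widetilde g,x\rangle\le0\quad\text{a.e.}$$

By (6), the nonincreasing function $\langle\widetilde g-g,y\rangle$ takes the values $\pm c(s_0)^2(\sqrt{ab}-\rho(s_0))$ at $\pm s_0$. The conclusion follows. $\square$

The next lemma shows that this planar example is the worst case in every dimension.

**LEMMA 3.2.** *Suppose that $a<A$ and $\rho(s_0)=\sqrt{ab}$. Let $0\in D$, and let $G:D\to H$ be of type $(a,b)$, with $G0=0$ and $\langle Gx,x\rangle\ge0$ on $D$. Then $G$ has an extension $\widetilde G:H\to H$ of type $(A,B)$ with $\langle\widetilde Gx,x\rangle\ge0$ on $H$.*

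*Proof.* **Step 1: A deformation.** For $0<s\le s_0$, put $a_s=\rho\tan s$ and $b_s=\rho\cot s$. Then $a_{s_0}=a$ and $b_{s_0}=b$. Since $\rho$ is increasing and $\rho(s)<Bs$, we have

$$a_s\le a<A,\qquad b_s<B.\tag{7}$$

For $x,g\in H$, write

$$v=g/\rho,\qquad z_1=x\cos s-v\sin s,\qquad z_2=x\sin s+v\cos s,$$

and define a linear map of $H\times H$ by

$$N_s(x,g)=\Big(\frac{z_1}{c\sqrt{b_s}},\ \frac{\sqrt{a_s}\,z_2}{c}\Big)=\big(\varphi_s(b_sx-g),\ \psi_s(a_sx+g)\big).$$

Here $\varphi_s=\sin s/(c\rho\sqrt{b_s})$ and $\psi_s=\sqrt{a_s}\cos s/(c\rho)$. The second expression extends continuously to $s=0$, with $a_0=0$, $b_0=B$, $\varphi_0=B^{-3/2}$ and $\psi_0=B^{-1/2}$.

Let $W:H\to H$ be an extension of $G$ of type $(a,b)$. The set

$$\mathcal M=\{N_{s_0}(x,Wx):x\in H\}$$

is monotone and contains $(0,0)$. For fixed $s$ and $x$, the pairs $N_s(x,g)$ with $g\in H$ are exactly the pairs $(u_1,u_2)$ for which

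$$u_1/\varphi_s+u_2/\psi_s=(a_s+b_s)x.$$

Taking $s=s_0$ shows that Lemma 2.3 applies. Hence, for all $s\in[0,s_0]$ and $x\in H$, there is a unique vector $G_sx$ with $N_s(x,G_sx)\in\mathcal M$, and it is continuous in $(s,x)$.

Each $G_s$ vanishes at $0$ and is of type $(a_s,b_s)$. By Lemma 2.2, it is also of type $(A,B)$. Moreover, $G_{s_0}=W$, and $\langle G_0x,x\rangle\ge0$ because $a_0=0$.

**Step 2: A local estimate.** Fix $s\in(0,s_0]$ and $x\ne0$ such that $g=G_sx$ is orthogonal to $x$. For $h\in H$ and small $\tau$ with $s+\tau\le s_0$, put

$$l=G_{s+\tau}(x+h)-g.$$

All functions below are evaluated at $s$, and constants may depend on $s$ and $x$. Define $\zeta,\omega\in H$ by

$$h=\zeta+\tau\Big(\frac\rho Ax+v\Big),\qquad l=\rho\omega+\tau(Bv-\rho x),\tag{8}$$

and set

$$w=a_s+b_s=\frac{\rho}{\sin s\cos s},\qquad E=\|x\|^2-\|v\|^2.$$

As $(0,0)\in\mathcal M$, we have $0\le\langle z_1,z_2\rangle=E\sin s\cos s$. Thus $E\ge0$.

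We linearize $N_s(x,g)$ in the increment $(\tau,h,l)$. By (5) and (8), the linear part of the increment of $v$ is $\omega+\tau(\rho v/A-x)$. That of $z_i$ is therefore $\zeta_i+\tau\rho z_i/A$, where

$$\zeta_1=\zeta\cos s-\omega\sin s,\qquad\zeta_2=\zeta\sin s+\omega\cos s.$$

We also have $c'/c=\rho/A$, $(\log b_s)'=(\rho'-w)/\rho$ and $(\log a_s)'=(\rho'+w)/\rho$. So the linear part of the increment of $N_s(x,g)$ is $\big(X_1/(c\sqrt{b_s}),\sqrt{a_s}X_2/c\big)$, with

$$X_1=\zeta_1+\tau\frac{w-\rho'}{2\rho}z_1,\qquad X_2=\zeta_2+\tau\frac{w+\rho'}{2\rho}z_2.$$

The remainder is $O(|\tau|)(\|h\|+\|l\|+|\tau|)$. Monotonicity of $\mathcal M$ now gives

$$\langle X_1,X_2\rangle\ge-O(|\tau|)\,(\|h\|^2+\|l\|^2+\tau^2).\tag{9}$$

Expanding and using $\langle x,v\rangle=0$, we find

$$\begin{aligned}\rho\langle X_1,X_2\rangle={}&q_{a_s,b_s}(\zeta,\rho\omega)+\tau\rho\big(\langle\zeta,x\rangle-\langle\omega,v\rangle\big)+\tau\frac{b_s-a_s}2\big(\langle\zeta,v\rangle+\langle\omega,x\rangle\big)\\&+\tau\frac{\rho'}2\big(\langle\zeta,v\rangle-\langle\omega,x\rangle\big)+\tau^2\,\frac{w^2-\rho'^2}{4w}\,E.\end{aligned}\tag{10}$$

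On the other hand, (8) gives

$$Ah+l=A\zeta+\rho\omega+\tau(A+B)v,\qquad Bh-l=B\zeta-\rho\omega+\tau(A+B)\frac\rho Ax.$$

Together with $\rho^2/A=B-\rho'$, this yields

$$q_{A,B}(h,l)=q_{A,B}(\zeta,\rho\omega)+\tau\rho\big(\langle\zeta,x\rangle-\langle\omega,v\rangle\big)+\tau B\langle\zeta,v\rangle+\tau(B-\rho')\langle\omega,x\rangle.\tag{11}$$

Put

$$\mu=\frac{(B-b_s)+(B-\rho')+a_s}2>0,\qquad J=\frac{\langle h,g\rangle+\langle x,l\rangle}\rho=\langle\zeta,v\rangle+\langle\omega,x\rangle-\tau E.$$

Subtracting (10) from (11), and noting that $\mu=B-b_s+(w-\rho')/2$, we arrive at the identity

$$\begin{aligned}q_{A,B}(h,l)={}&\rho\langle X_1,X_2\rangle+(q_{A,B}-q_{a_s,b_s})(\zeta,\rho\omega)+\mu\tau J\\&+\Big(B-b_s+\frac{(w-\rho')^2}{4w}\Big)E\tau^2.\end{aligned}$$

The last term is nonnegative. By (7) and Lemma 2.2, the second term is at least $2\kappa\|\zeta\|^2$ for some $\kappa>0$. Since $x\ne0$ and $x\perp v$, the vector $\rho x/A+v$ is nonzero, so (8) gives $\tau^2=O(\|h\|^2+\|\zeta\|^2)$. Using (9), we conclude that for all small $\tau$,

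$$q_{A,B}(h,l)\ge\kappa\|\zeta\|^2+\mu\tau J-O(|\tau|)\,(\|h\|^2+\|l\|^2).\tag{12}$$

**Step 3: The stopping parameter.** Take $h=0$ and $\tau\ne0$ in (12). Then $\zeta\ne0$, $q_{A,B}(0,l)=-\|l\|^2/(A+B)$ and $\rho J=\langle G_{s+\tau}x,x\rangle$. Hence

$$\tau\langle G_{s+\tau}x,x\rangle<0\quad\text{for all small }\tau\ne0.$$

Thus, for $x\ne0$, the continuous function $s\mapsto\langle G_sx,x\rangle$ is positive just before each of its zeros in $(0,s_0]$, and negative just after each zero in $(0,s_0)$. Once it is nonpositive at some $s>0$, it therefore stays negative afterwards. Define

$$\sigma(x)=\max\{s\in[0,s_0]:\langle G_sx,x\rangle\ge0\}.$$

The set on the right contains $0$. We have shown that $\langle G_sx,x\rangle>0$ for $0<s<\sigma(x)$, and $\langle G_sx,x\rangle<0$ for $s>\sigma(x)$. These strict inequalities persist under small changes of $x$, so $\sigma$ is continuous on $H\setminus\{0\}$.

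**Step 4: The extension.** For $0<\varepsilon<s_0$, put $\sigma_\varepsilon=\max\{\sigma,\varepsilon\}$. Define $G^\varepsilon x=G_{\sigma_\varepsilon(x)}x$ for $x\ne0$, and $G^\varepsilon0=0$. We verify the hypothesis of Lemma 2.4 for $R=G^\varepsilon-\frac{B-A}2I$ and $M=\frac{A+B}2$.

Each $G_s$ is of type $(A,B)$ and vanishes at $0$. This gives the required bound at $x=0$. It also gives the bound at $x\ne0$ along any sequence $y\to x$ with $\sigma_\varepsilon(y)=\sigma_\varepsilon(x)$.

Now consider a sequence $y\to x\ne0$ along which $\tau=\sigma_\varepsilon(y)-\sigma_\varepsilon(x)$ is nonzero. Since $\tau\to0$, we eventually have $\varepsilon<\sigma_\varepsilon(y)<s_0$, and so $\langle G^\varepsilon y,y\rangle=0$. By continuity, $\langle G^\varepsilon x,x\rangle=0$ as well.

Step 2 therefore applies with $s=\sigma_\varepsilon(x)$, $h=y-x$ and $l=G^\varepsilon y-G^\varepsilon x$. The two orthogonality relations give $\rho J=-\langle h,l\rangle$, and (12) becomes

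$$q_{A,B}(h,l)\ge-o(1)\,(\|h\|^2+\|l\|^2).$$

In view of (4), this is the required bound. Hence $G^\varepsilon$ is of type $(A,B)$.

As $\varepsilon\to0$, the mappings $G^\varepsilon$ converge pointwise to $\widetilde Gx=G_{\sigma(x)}x$, with $\widetilde G0=0$. So $\widetilde G$ is of type $(A,B)$, and $\langle\widetilde Gx,x\rangle\ge0$ by the definition of $\sigma$. For $x\in D\setminus\{0\}$ we have $\sigma(x)=s_0$, and thus $\widetilde Gx=Wx=Gx$. $\square$

We now define the extension constant. Let $0<k\le1$. For $1<M<L_k$, put

$$a(M)=\frac{M-1}{1+\delta(M-1)},\qquad b(M)=\frac{M+1}{1-\delta(M+1)}.$$

Both functions are strictly increasing, and $a(M)<b(M)$. For $1<L<L_k$, let $\Lambda_k(L)$ be the solution $M\in(L,L_k)$ of

$$\sqrt{a(M)b(M)}\,\tanh\left(\sqrt{\frac{b(M)}{a(M)}}\,\arctan\sqrt{\frac{a(L)}{b(L)}}\right)=\sqrt{a(L)b(L)}.\tag{13}$$

There is exactly one such solution. With $(a,b)=(a(L),b(L))$ and $(A,B)=(a(M),b(M))$, the left side is

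$$\rho(s_0)=Bm^{-1}\tanh ms_0=Am\tanh ms_0.$$

These two expressions show that it increases strictly in $A$ and in $B$, respectively. It is smaller than the right side at $M=L$, and it tends to infinity as $M\to L_k$. For $k=1$, (13) is the equation in the abstract.

**THEOREM 3.3.** *Let $0<k\le1$ and $1<L<L_k$.*

*(i) If $T:D\to H$ is $L$-Lipschitzian and $k$-demicontractive at a fixed point $p$, then $T$ has a $\Lambda_k(L)$-Lipschitzian extension to $H$ which is $k$-demicontractive at $p$.*

*(ii) If, in addition, $D$ is closed and $F(T)=\{p\}$, then for every $M>\Lambda_k(L)$ there is an $M$-Lipschitzian $k$-demicontractive extension to $H$ whose only fixed point is $p$.*

*(iii) If $\dim H\ge2$, there is an $L$-Lipschitzian $k$-demicontractive mapping on three points, with $0$ as its only fixed point, such that every extension to $H$ which is $k$-demicontractive at $0$ has Lipschitz constant at least $\Lambda_k(L)$.*

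*Proof.* We may assume that $p=0$. To each $x\in D$, associate the pair

$$g=x-Tx,\qquad y=x-\delta g.$$

Inequality (3) reads $\langle g,y\rangle\ge0$. For differences of two such pairs and for $1<M<L_k$,

$$\begin{aligned}M^2\|\Delta x\|^2-\|\Delta Tx\|^2&=\langle(M-1)\Delta x+\Delta g,\,(M+1)\Delta x-\Delta g\rangle\\&=\gamma\,\langle a(M)\Delta y+\Delta g,\,b(M)\Delta y-\Delta g\rangle,\end{aligned}$$

where $\gamma=(1+\delta(M-1))(1-\delta(M+1))>0$. So $T$ is $M$-Lipschitzian exactly when the pairs $(y,g)$ form the graph of a mapping $G$ of type $(a(M),b(M))$. Every mapping of that type arises in this way.

In this correspondence, $T$ is defined on all of $H$ if and only if $G$ is. Indeed, $y=(1-\delta)x+\delta Tx$ can be solved for $x$ by the contraction principle, because $\delta M<1-\delta$. Conversely, $I+\delta G$ is Lipschitzian and strongly monotone, because $\delta a(M)<1$, and so it is onto.

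Take $(a,b)=(a(L),b(L))$ and $(A,B)=(a(M),b(M))$. With $M=\Lambda_k(L)$, Lemma 3.2 proves (i). Lemma 2.5 then gives (ii).

For (iii), consider the linear map $e_1\mapsto-ae_1$, $e_2\mapsto be_2$ on the span of two orthonormal vectors. It is of type $(a,b)$ and satisfies (6). Let $G$ be its restriction to $\{0,n(s_0),n(-s_0)\}$. Then $\langle Gy,y\rangle=0$ on this set, and $G$ vanishes only at $0$. The corresponding $T$ is a three-point restriction of the map $e_1\mapsto Le_1$, $e_2\mapsto-Le_2$. It is $k$-demicontractive, with $F(T)=\{0\}$.

Suppose that $T$ has an $M$-Lipschitzian extension which is $k$-demicontractive at $0$, with $M<\Lambda_k(L)$. Necessarily $M\ge L$. Lemma 3.1 gives $\rho(s_0)\ge\sqrt{ab}$, that is, $M\ge\Lambda_k(L)$. This is a contradiction. $\square$

When $L\ge L_k$ nothing is lost, however many fixed points there are. The proof follows the classical scheme for Theorem 1.3, in which one point is added at a time.

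**THEOREM 3.4.** *Let $0\le k<1$ and $L\ge L_k$. If $T:D\to H$ is $L$-Lipschitzian and $k$-demicontractive at a set $K$, then $T$ has an extension to $H$ with the same two properties.*

*Proof.* Put $G=I-T$, $q=q_{L-1,L+1}$ and $Q=q_{0,1/\delta}$. Since $1/\delta=L_k+1$, Lemma 2.2 gives $Q\le q$. Also,

$$Q(h,l)=\langle l,h\rangle-\delta\|l\|^2=\frac{\|h\|^2-\|h-2\delta l\|^2}{4\delta}.$$

By Zorn's lemma, it suffices to find, for a given $x\notin D$, a vector $g$ with

$$q(x-y,g-Gy)\ge0\quad(y\in D),\qquad Q(x-p,g)\ge0\quad(p\in K).$$

Each condition confines $g$ to a closed ball. By weak compactness, we need only consider finitely many conditions.

If these were inconsistent, the minimum of the corresponding concave functions of $g$ would attain a negative maximum. At the maximizer, a convex combination of the active gradients vanishes. The same combination of the functions would then be negative everywhere. Since $Q(x-p,g)$ is affine in $p$, it is therefore enough to solve

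$$\sum_it_i\,q(x-y_i,g-Gy_i)\ge0,\qquad Q(x-\bar p,g)\ge0,\tag{14}$$

for any points $y_i\in D$, convex weights $t_i$ and $\bar p\in\operatorname{conv}K$.

Let $\bar y=\sum t_iy_i$, $\bar g=\sum t_iGy_i$ and

$$V=\sum_it_i\,q(y_i-\bar y,Gy_i-\bar g)=\frac12\sum_{i,j}t_it_j\,q(y_i-y_j,Gy_i-Gy_j)\ge0.$$

From $Q\le q$, we get

$$0\le\sum_it_i\,Q(y_i-\bar p,Gy_i)\le Q(\bar y-\bar p,\bar g)+V.\tag{15}$$

For the same reason, the sum in (14) is at least $Q(x-\bar y,g-\bar g)+V$. Put $z=x-2\delta g$ and $\bar z=\bar y-2\delta\bar g$. Then (14) holds as soon as

$$\|z-\bar z\|^2\le\|x-\bar y\|^2+4\delta V,\qquad\|z-\bar p\|\le\|x-\bar p\|.$$

These two balls meet, since (15) and the triangle inequality give

$$\|\bar z-\bar p\|\le\sqrt{\|\bar y-\bar p\|^2+4\delta V}\le\|x-\bar p\|+\sqrt{\|x-\bar y\|^2+4\delta V}.\qquad\square$$

For $k=1$ the threshold $L_k$ is infinite, and larger fixed point sets need another argument.

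**THEOREM 3.5.** *Let $D$ be closed, and let $T:D\to H$ be $L$-Lipschitzian and quasi-pseudocontractive, with $K=F(T)$ convex. Then $T$ has a $(4L+5)$-Lipschitzian quasi-pseudocontractive extension to $H$ with fixed point set $K$. The extension is demiclosed at $0$ if $T$ is.*

*Proof.* Put $\ell=L+1$ and let $W:H\to H$ be an $\ell$-Lipschitzian extension of $I-T$. Write $d=d_K$, so that $\|Wx\|\le\ell d(x)$. For $x\notin K$, let $\nu(x)=(x-P_Kx)/d(x)$, and consider the closed convex cone

$$\Gamma_x=\{(v,r)\in H\times\mathbb R:\langle v,x-p\rangle+r\,d(x)\ge0\ \ \forall p\in K\}.$$

Let $z(x)=(v(x),r(x))$ be the projection of $u=(Wx,0)$ onto $\Gamma_x$. Define

$$Gx=v(x)+r(x)\nu(x)\quad(x\notin K),\qquad Gx=0\quad(x\in K).$$

For $x\in D\setminus K$ we have $u\in\Gamma_x$, so $G$ extends $I-T$.

Since $(0,1)\in\Gamma_x$, we have $r(x)\ge0$. Together with $\langle\nu(x),x-p\rangle\ge d(x)$, this gives $\langle Gx,x-p\rangle\ge0$ for all $p\in K$. Since $z(x)\perp u-z(x)$, we have $\|z(x)-u/2\|=\|u\|/2$. Hence

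$$r(x)\le\ell d(x)/2,\qquad\|Gx\|\le\sqrt2\,\ell d(x).\tag{16}$$

For $x,y\notin K$, the linear isomorphism

$$S(v,r)=\Big(v,\ \frac{r\,d(x)+\langle v,x-y\rangle}{d(y)}\Big)$$

maps $\Gamma_x$ onto $\Gamma_y$. Both $\|S-I\|$ and $\|S^{-1}-I\|$ are at most $\varepsilon=\sqrt2\|x-y\|/\min\{d(x),d(y)\}$. Put $z=z(x)$ and $\hat z=P_{\Gamma_y}u$. Adding the projection inequalities $\langle u-z,S^{-1}\hat z-z\rangle\le0$ and $\langle u-\hat z,Sz-\hat z\rangle\le0$, we obtain

$$\langle\hat z-z-h_1,\ \hat z-z-h_2\rangle\le0,\qquad h_1=(S^*-I)(u-\hat z),\quad h_2=(I-S^{-1})\hat z.$$

Thus $\hat z-z$ lies in the ball with diameter $[h_1,h_2]$, and

$$\|\hat z-z\|^2\le\|h_1\|^2+\|h_2\|^2\le\varepsilon^2\big(\|u-\hat z\|^2+\|\hat z\|^2\big)=\varepsilon^2\|u\|^2.$$

Also $\|z(y)-\hat z\|\le\ell\|x-y\|$. Therefore

$$\limsup_{y\to x}\frac{\|z(y)-z(x)\|}{\|y-x\|}\le(1+\sqrt2)\ell.$$

The corresponding upper limit for $\nu$ is at most $1/d(x)$, because $I-P_K$ is nonexpansive. By (16), the one for $G$ is at most $\sqrt2(1+\sqrt2)\ell+\ell/2=(\frac52+\sqrt2)\ell$. At points of $K$, the same bound follows from the second inequality in (16).

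By Lemma 2.4, $I-G$ has Lipschitz constant at most $1+(\fr{}{}\frac52+\sqrt2)(L+1)<4L+5$. Lemma 2.5 completes the proof. $\square$

**REMARK 3.6.** (i) Letting $L\to\infty$ in (13) gives

$$\Lambda_1(L)/L\to\coth(\pi/4)=1.5248\ldots$$

(ii) Near the nonexpansive case, the loss has square-root order:

$$\Lambda_1(L)-1\sim\sqrt{2(L-1)/3}\qquad(L\downarrow1).$$

Indeed, put $M=\Lambda_1(L)$ and $t=s_0\sqrt{(M+1)/(M-1)}$, where $s_0^2\sim(L-1)/2$. Equation (13) reads

$$(M+1)\frac{\tanh t}t=(L+1)\frac{\tan s_0}{s_0}=2+O(L-1).$$

This forces $M\to1$, and then $t\to0$. Since $t^2\sim(L-1)/(M-1)$, expansion of the left side gives $M-1\sim2t^2/3$.

(iii) Convexity of $F(T)$ cannot be dropped from Theorem 3.5. Let $T(\pm e_1)=\pm e_1$ and $T0=e_2$. This mapping is quasi-pseudocontractive. For any quasi-pseudocontractive extension, averaging (3) over $p=\pm e_1$ gives $\langle x-Tx,x\rangle\ge0$. Taking $x=te_2$ with $t\downarrow0$ shows that the extension cannot be continuous.

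(iv) We do not know whether Theorem 3.3(ii) holds for every convex fixed point set. For that class, the infimum of the admissible constants is at least $\Lambda_k(L)$ when $\dim H\ge2$. It is at most $L_k$ if $k<1$, and at most $4L+5$ if $k=1$.

**COROLLARY 3.7.** *Let $\dim H\ge2$, $k\in[0,1]$ and $L>0$. The following are equivalent:*

*(i) every $L$-Lipschitzian $k$-demicontractive mapping $T$ on a subset of $H$ has an $L$-Lipschitzian extension to $H$ which is $k$-demicontractive at $F(T)$;*

*(ii) $L\le1$ or $L\ge L_k$.*

*Proof.* For $L\le1$, use Theorem 1.3. The other cases are Theorem 3.3(iii) and Theorem 3.4. $\square$

## 4. Application

### The inertial algorithm for partially defined mappings

**COROLLARY 4.1.** *Let $D$ be closed. Let $T:D\to H$ be quasi-pseudocontractive, $L$-Lipschitzian with $L>1$, and demiclosed at $0$, with $F(T)$ convex. Take $M=4L+5$ or, if $F(T)$ is a singleton, any $M>\Lambda_1(L)$. Then $T$ has an extension to $H$ for which Theorem 1.2 holds with $M$ in place of $L$ and with the same set $\Theta$.*

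*Proof.* Combine Theorem 1.2 with Theorem 3.5, or with Theorem 3.3(i) and Lemma 2.5. $\square$

The mapping in Theorem 3.3(iii) has a finite domain, so it is demiclosed at $0$. None of its extensions satisfies the hypotheses of Theorem 1.2 with a constant below $\Lambda_1(L)$. Thus, for $\dim H\ge2$ and a unique fixed point,

$$\sup_n\eta_n<\frac1{1+\sqrt{1+\Lambda_1(L)^2}}$$

is exactly the step-size range that can be guaranteed by applying Theorem 1.2 to an extension. This does not assert that (2) diverges outside that range.

### Interpolation under Minty's condition

In variational inequalities, the Lipschitz condition is usually placed on $G=I-T$, and (3) with $\delta=0$ is called Minty's condition.

**COROLLARY 4.2.** *Let $G:D\to H$ be $\ell$-Lipschitzian, where $\ell>0$. Suppose that $p\in D$, $Gp=0$ and $\langle Gx,x-p\rangle\ge0$ on $D$. Then $G$ has an $\ell\coth(\pi/4)$-Lipschitzian extension which satisfies this inequality on $H$. If $\dim H\ge2$, the factor $\coth(\pi/4)$ is best possible.*

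*Proof.* Translate $p$ to $0$, and apply Lemmas 3.1 and 3.2 with $a=b=\ell$ and $A=B$. Here $s_0=\pi/4$ and $\rho(s_0)=A\tanh(\pi/4)$. $\square$

Computer-assisted worst-case analysis, as in [10], replaces an operator by finitely many values subject to its defining inequalities. Corollary 4.2 gives the exact factor in the Lipschitz constant that this replacement can lose for Lipschitzian operators satisfying Minty's condition at one solution.

## 5. Numerical examples

Let $H=\mathbb R^2$ and $D=\{(0,0),(\sqrt3,1),(\sqrt3,-1)\}$, and define $T(x_1,x_2)=(2x_1,-2x_2)$ on $D$. Then $T$ is $2$-Lipschitzian and $F(T)=\{0\}$. Since $\langle Tx,x\rangle=\|x\|^2$ on $D$, it is quasi-pseudocontractive. Up to scaling, this is the mapping in Theorem 3.3(iii) for $k=1$ and $L=2$.

A loss is already visible at the midpoint $(\sqrt3,0)$. By (3), the first coordinate of any quasi-pseudocontractive extension is at most $\sqrt3$ there. Its value is therefore at distance at least $\sqrt7\approx2.65$ from one of the points $(2\sqrt3,\pm2)$, although the arguments are at distance $1$.

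The curve in Lemma 3.1 gives the exact threshold, which is the root of

$$\sqrt{M^2-1}\,\tanh\Big(\frac\pi6\sqrt{\frac{M+1}{M-1}}\Big)=\sqrt3,$$

namely $M\approx2.91$. The step-size bound in Theorem 1.2 accordingly drops from about $0.31$ to about $0.25$. Further values, rounded to two decimals, are listed below.

| $L$ | 1.01 | 1.1 | 2 | 5 | 10 |
|---|---|---|---|---|---|
| $\Lambda_1(L)$ | 1.09 | 1.35 | 2.91 | 7.56 | 15.21 |
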